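# Incompatibility boundaries between locality and statistical consistency of community partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a quality function can satisfy the usual axioms for community partitions and also recover planted communities whose number is unknown. Consider a function that ignores node labels, satisfies relative consistent improvement, and is 0-local: its ranking of the partitions of a node set depends only on the subgraph induced by that set. Suppose it leaves Erdős–Rényi graphs of superlogarithmic degree in one piece. We prove that there is an $\eta>0$ such that, whenever the ratio of internal to external edge probability is below $k^\eta$, the function fails to recover $k$ equal planted communities along some sequence of models of superlogarithmic degree. No such function is therefore statistically consistent. Explicit examples show that this power law cannot be improved.

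The incompatibility disappears if the edges leaving a community may also be used. We give a tuning-free function that is continuous, scale invariant, 1-local, relatively consistent, and rich except for the all-singletons partition. It recovers sufficiently separated block models with arbitrarily many blocks when the expected degrees are comparable and superlogarithmic. For a fixed number of equal blocks in the assortative planted partition model, it reaches the information-theoretic threshold for exact recovery.

## 1. Introduction

A quality function for community partitions can be justified in two ways. One can show that it satisfies natural axioms [1–3], or that its maximizer recovers the communities planted in a random graph [4, 5]. It is natural to want both.

On the axiomatic side, Browet, Hendrickx and Sarlette [1] extended Kleinberg's impossibility theorem [2] to quality functions. They also showed that continuity, scale invariance, locality, richness and relative consistent improvement become compatible once richness is relaxed for partitions with singletons. Their examples have two forms of locality. The function $f_A$ is *0-local*: a community is scored from its internal edges. The function $f_B$ is *1-local*: the edges leaving the community are used as well.

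On harder benchmarks, both functions needed graph-dependent tuning, which undermines their axiomatic guarantees. The authors asked whether a better normalization could avoid this, and called for a further compatible property that would single out useful functions.

In this paper we take *statistical consistency* as that property. For every number of equal blocks and every fixed contrast between internal and external edge probabilities, the planted partition should be optimal with high probability when the degrees are superlogarithmic. The case of one block is included: a graph without communities should not be split. We show that the boundary of what is possible runs between the two forms of locality.

- **0-locality is incompatible with statistical consistency** for label-invariant functions that satisfy relative consistent improvement. If such a function leaves random graphs whole, it needs a contrast of at least $k^\eta$ to resolve $k$ blocks, where $\eta>0$ depends only on the function (Theorem 1). No formula, additivity, continuity or scale invariance is assumed.
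- **The power law is the exact obstruction.** For every $\eta>0$, some 0-local function with the same axiomatic properties as $f_A$ leaves random graphs whole and resolves all contrasts of at least $k^\eta$ (Theorem 2).
- **1-locality is compatible with statistical consistency.** One explicit function has the axiomatic properties of $f_B$ and is statistically consistent (Theorems 3 and 4). For a fixed number of equal blocks, it attains the exact recovery threshold of the assortative planted partition model (Theorem 5).

Locality is understood as in [3], so it also relates graphs of different sizes.

The known resolution limits concern modularity and its multiresolution variants [6, 7]. Scoring communities by their internal edges alone is the standard remedy, as in the constant Potts model [8]. Theorem 1 shows that this whole approach has a resolution limit of its own. The closest impossibility result we know is due to Perry and Wein [9]. It concerns algorithms with unknown parameters that must withstand a monotone adversary, which amounts to Kleinberg's absolute consistency. We require only relative consistency, and Theorem 4 shows that this is by itself no obstacle.

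On the positive side, the consistency results of [4, 5] take the number of communities as known. The semidefinite program of Yan, Sarkar and Cheng [10] finds this number when its penalty lies in a model-dependent range. The exact recovery threshold is due to [11–13], and Abbe and Sandon reach it without knowing the parameters by a multistage algorithm [14]. The new point in Theorem 5 is that it is reached by maximizing one fixed function that satisfies the axioms.

## 2. Properties of quality functions

A graph $G(V,W)$ has a finite node set and symmetric weights $W_{ij}\ge0$, with $W_{ii}=0$. It is *unweighted* if all weights are 0 or 1. We write $G[c]$ for the subgraph induced by $c\subseteq V$, and $\sigma^g$ for the partition into a single community.

A *value function* assigns a real number $f(G,\sigma)$ to every graph and every partition of its nodes. A partition is *strictly optimal* if it is the unique maximizer among all partitions, with any number of communities.

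A graph $G'$ is a *consistent improvement* of $G$ with respect to $\sigma$ if its weights are at least those of $G$ inside the communities of $\sigma$, and at most those of $G$ between them. The first six properties come from [1, 3].

**Property 1 (continuity).** For each $\sigma$, $f$ is continuous in the weights.

**Property 2 (scale invariance).** Multiplying all weights by a positive constant does not change the ordering of the partitions.

**Property 3 ($\ell$-locality, $\ell\in\{0,1\}$).** Let $G_1,G_2$ have node sets $V_1,V_2\supseteq Z$ and the same weights inside $Z$. If $\ell=1$, suppose also that they have the same weighted edges leaving $Z$. For all partitions $\sigma,\sigma'$ of $Z$ and $\omega_i$ of $V_i\setminus Z$,
$$f(G_1,\sigma\cup\omega_1)\ge f(G_1,\sigma'\cup\omega_1)\iff f(G_2,\sigma\cup\omega_2)\ge f(G_2,\sigma'\cup\omega_2).$$

The cases $\ell=0$ and $\ell=1$ are the strong locality and the locality of [3]. The basic definition in [1] is weaker, as it fixes the node set and only splits a community in two. It is noted there that $f_A$ and $f_B$ satisfy the present versions.

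**Property 4 (richness for a set $\Sigma$).** Every partition in $\Sigma$ is strictly optimal for some graph.

**Property 5 (relative consistent improvement).** Suppose that $G'$ is a consistent improvement of $G$ with respect to $\sigma$, and that $G$ is a consistent improvement of $G'$ with respect to $\sigma'$. Then $f(G,\sigma)>f(G,\sigma')$ implies $f(G',\sigma)>f(G',\sigma')$.

This holds in particular if consistent improvements with respect to $\sigma$ never decrease $f(\cdot,\sigma)$.

**Property 6 (label invariance).** Relabeling the nodes in both $G$ and $\sigma$ does not change $f(G,\sigma)$.

We now turn to recovery. In a *stochastic block model*, the $N$ nodes are divided into blocks $B_1,\dots,B_k$ of sizes $n_1,\dots,n_k$, which form the *planted partition*. Distinct nodes $i\in B_a$ and $j\in B_b$ are joined independently with probability $P_{ab}$.

The planted partition model $\mathcal G(k,n,p,q)$ is the case $n_a=n$, $P_{aa}=p$ and $P_{ab}=q$ for $a\ne b$. For $k=1$ it is the Erdős–Rényi graph $\mathcal G(n,p)$. We write *whp* for "with probability tending to one".

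Let $\rho>1$. We say that $f$ *resolves* $(k,\rho)$ if, for every sequence $p_n\le1$ with $np_n/\ln n\to\infty$, the planted partition of $\mathcal G(k,n,p_n,p_n/\rho)$ is whp strictly optimal. For $k=1$ the contrast $\rho$ is irrelevant, and we say that $f$ *leaves random graphs whole*.

**Property 7 (statistical consistency).** $f$ resolves $(k,\rho)$ for all $k\ge1$ and $\rho>1$.

This is the regime of [4, 5], restricted to the most symmetric models, but with $k$ unknown.

## 3. Impossibility result

**Theorem 1.** *Let $f$ satisfy 0-locality, relative consistent improvement and label invariance, and suppose that it leaves random graphs whole. Then there is an $\eta>0$ such that $f$ resolves no pair $(k,\rho)$ with $k\ge2$ and $1<\rho<k^\eta$.*

*In particular, no value function satisfies Property 3 with $\ell=0$ together with Properties 5, 6 and 7.*

Thus $f$ misses two communities of sufficiently weak fixed contrast. However large a fixed contrast is, $f$ also fails at that contrast once there are enough communities.

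The idea is the following. A graph $\mathcal G(kn,p/\rho)$ is a subgraph of $\mathcal G(k,n,p,p/\rho)$, which $f$ prefers to split into $k$ copies of $\mathcal G(n,p)$. Repeating this step leads from a large random graph to pieces of a bounded size $s$, and these pieces are no better than cliques. If $\rho$ is a small power of $k$, the large graph is dense enough to be tiled by cliques of size $s$. Then $f$ cannot prefer to leave it whole.

There are two difficulties. The axioms only order the partitions of one graph, whereas this argument compares different graphs. The probabilities of failure also accumulate over an unbounded number of steps. We treat these in turn. All graphs in this section are unweighted, and $f$ satisfies the hypotheses of Theorem 1.

### 3.1 Comparing different graphs

Fix $s\ge2$. We define *$s$-decomposable* graphs recursively. Every graph with exactly $s$ nodes is $s$-decomposable. A larger graph $H$ is $s$-decomposable if there are a graph $H'\supseteq H$ on the same nodes and a partition $\sigma\ne\sigma^g$ such that
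$$f(H',\sigma)\ge f(H',\sigma^g)\quad\text{and}\quad H'[c]\text{ is $s$-decomposable for every }c\in\sigma .$$
This class is closed under isomorphism and under deletion of edges.

**Lemma 1.** *If $H$ is $s$-decomposable and $\tau$ partitions $H$ into cliques of size $s$, then $f(H,\tau)\ge f(H,\sigma^g)$.*

*Proof.* Let $V$ be the node set, and assume $|V|>s$, since otherwise $\tau=\sigma^g$. Unfold the definition, leaving communities of size $s$ untouched. We obtain graphs $H=F_0\subseteq F_1\subseteq\dots\subseteq F_T$ on $V$ and successively finer partitions $\sigma^g=\sigma_0,\sigma_1,\dots,\sigma_T$. All communities of $\sigma_T$ have size $s$, and
$$f(F_t[c],\sigma_t|_c)\ge f(F_t[c],\sigma^g)\qquad(1\le t\le T,\ c\in\sigma_{t-1}).\tag{1}$$

Let $\Gamma$ be the Cartesian product of $F_0,\dots,F_T$. Its node set is $V^{T+1}$. Two nodes are adjacent if they differ in exactly one coordinate $t$ and their entries there are adjacent in $F_t$.

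For a partition $\sigma$ of $V$, let $\sigma^{(t)}$ group the nodes that agree outside coordinate $t$ and whose $t$-th entries lie in the same community $c\in\sigma$. Each such group induces a copy of $F_t[c]$. Put $v_t(\sigma)=f(\Gamma,\sigma^{(t)})$. Splitting the groups one at a time, and using (1) and 0-locality, gives
$$v_t(\sigma_{t-1})\le v_t(\sigma_t).\tag{2}$$

*Claim. Let $t\ne t'$. Suppose a permutation of $V$ maps $\sigma$ onto $\sigma'$, and maps every edge of $F_t$ inside a community of $\sigma$ to an edge of $F_{t'}$. Then $v_t(\sigma)\le v_{t'}(\sigma')$.*

After relabeling coordinate $t'$, we may assume that the permutation is the identity. Fix all coordinates except $t,t'$. For communities $c,c'\in\sigma$, possibly equal, consider the set
$$Z=(c\times c')\cup(c'\times c).$$
These sets partition the nodes of $\Gamma$, and each is a union of communities for both $\sigma^{(t)}$ and $\sigma^{(t')}$. We can therefore pass from $\sigma^{(t)}$ to $\sigma^{(t')}$ one set $Z$ at a time. By 0-locality, it suffices to prove
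$$f(\Gamma[Z],\sigma^{(t)}|_Z)\le f(\Gamma[Z],\sigma^{(t')}|_Z).\tag{3}$$

In $\Gamma[Z]$, every edge in direction $t$ lies inside a community of $\sigma^{(t)}$, and likewise for $t'$. Delete the edges in direction $t'$ that do not come from an edge of $F_t$, and call the result $\Gamma^-$. Exchanging the two coordinates is an automorphism of $\Gamma^-$ that exchanges the two partitions. They thus have equal values on $\Gamma^-$.

The deleted edges lie between communities of $\sigma^{(t)}$ and inside communities of $\sigma^{(t')}$. If (3) failed, Property 5 would make $\sigma^{(t)}|_Z$ strictly better on $\Gamma^-$ as well. This proves the claim.

Apply the claim with the identity to consecutive coordinates. Apply it also to coordinates $T$ and $0$, with any permutation mapping $\sigma_T$ onto $\tau$. This is allowed because the communities of $\tau$ are cliques of $F_0$. Together with (2), we get
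$$v_0(\sigma_0)\le v_1(\sigma_0)\le v_1(\sigma_1)\le v_2(\sigma_1)\le\dots\le v_T(\sigma_T)\le v_0(\tau).$$
If $f(H,\sigma^g)>f(H,\tau)$, then 0-locality, applied to each copy of $H$ in direction 0, would give $v_0(\sigma_0)>v_0(\tau)$. This is a contradiction. ∎

### 3.2 Propagating across scales

Let $u_s(n,p)$ be the probability that $\mathcal G(n,p)$ is not $s$-decomposable. It is nondecreasing in $p$.

We use Rossignol's sharp threshold theorem [15, Theorem 4.1]. Consider a nontrivial increasing subset of $\{0,1\}^M$ that is invariant under a transitive permutation group. Its probability $u(p)$ under independent Bernoulli$(p)$ coordinates satisfies
$$u'(p)\ge\frac{(1-o(1))\ln M}{p(1-p)c(p)}\,u(1-u),\qquad c(p)=\frac{\ln((1-p)/p)}{1-2p},$$
where $c(1/2)=2$ and the $o(1)$ depends only on $M$. The value of the leading constant matters below.

Here $M=\binom n2$. With $r=(1-p)/p$, we have $(1-p)c(p)=r\ln r/(r-1)\le1+\ln(1/p)$. Write $\operatorname{odds}(u)=u/(1-u)$ and integrate. For every $\theta_0>0$, all $n$ large enough in terms of $\theta_0$, and all $\theta\ge\theta_0$, we obtain
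$$\operatorname{odds}u_s(n,p')\le(p'/p)^{1.9/\theta}\operatorname{odds}u_s(n,p)\qquad(n^{-\theta}\le p'\le p<1).\tag{4}$$
This also holds trivially if $u_s(n,\cdot)$ is identically 0 or 1.

**Lemma 2.** *Suppose that $f$ resolves $(k,k^\eta)$, where $k\ge2$ and $0<\eta\le1/10$. Put $\delta=1/(100k)$. There is an $n_1$, independent of $s$, with the following property. If $u_s(n,n^{-1/2})\le\delta$ for some $n\ge n_1$, then $u_s(m,m^{-3\eta})\le\delta$ for $m=nk^j$ and all large $j$.*

*Proof.* Let $\rho=k^\eta$. Choose $n_1$ so that two conditions hold for $n\ge n_1$. First, (4) holds with $\theta_0=3\eta$. Second, for every $p\in[n^{-1/2},1]$, the planted partition of $\mathcal G(k,n,p,p/\rho)$ is optimal with probability at least $1-10^{-4}$. If no such choice existed, some sequence $p_n$ would contradict the hypothesis.

Suppose that $n\ge n_1$ and $u_s(n,p)\le\delta$, where $p=n^{-\theta}$ and $3\eta\le\theta\le1/2$. Draw $H'$ from $\mathcal G(k,n,p,p/\rho)$. With probability at least $1-k\delta-10^{-4}$, its planted partition is optimal and all its blocks are $s$-decomposable. In that event, every spanning subgraph of $H'$ is $s$-decomposable.

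Keeping each edge inside a block with probability $1/\rho$ produces $\mathcal G(kn,p/\rho)$. Hence $u_s(kn,p/\rho)\le0.0101$, and
$$\operatorname{odds}u_s(kn,p/\rho)\le1.03\,k\delta\le k^{1.05}\delta .$$
Set $p'=pk^{-0.95\theta}$. Then $p'\ge(kn)^{-\theta}$, and $p'/(p/\rho)\le k^{-0.6\theta}$ because $\eta\le\theta/3$. By (4),
$$u_s(kn,p')\le k^{-1.14}k^{1.05}\delta\le\delta .$$

Now $p'=(kn)^{-\theta'}$ with
$$\theta'=\theta\Big(1-\frac{0.05\ln k}{\ln(kn)}\Big).$$
By monotonicity, our assumption holds again at size $kn$, with exponent $\max(\theta',3\eta)$. Start from $\theta=1/2$ and iterate. Since $\sum_j1/\ln(nk^j)$ diverges, the exponent reaches $3\eta$ after finitely many steps and then stays there. ∎

### 3.3 Proof of Theorem 1

If $f$ resolves no pair with $k\ge2$ and $\rho\le k^{1/10}$, we are done. Otherwise fix such a pair $(k_0,\rho_0)$, and let $s\ge2$ be at least the corresponding $n_1$.

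Since $u_s(s,\cdot)=0$, Lemma 2 gives $u_s(m,m^{-0.3})\le1/200$ for all large $m$ of the form $sk_0^j$. By (4) with $\theta=1/2$, we have $u_s(m,m^{-1/2})\to0$ along these sizes.

Now let $(k,k^\eta)$ be any resolved pair with $k\ge2$ and $0<\eta\le1/10$. Lemma 2 applies to this pair, starting from a sufficiently large size $sk_0^j$. Hence, for infinitely many multiples $m$ of $s$, the graph $\mathcal G(m,m^{-3\eta})$ is $s$-decomposable with probability at least $199/200$.

Suppose that $3\eta\le1/s$. Then this graph whp has a partition into cliques of size $s$. To see this, divide the nodes into $s$ equal parts, and suppose the first $j<s$ parts have been tiled by cliques of size $j$. Declare a clique adjacent to a node of the next part if all $j$ edges between them are present. These events are independent of each other and of the edges already examined, and each has probability at least $m^{-1+1/s}$. A balanced random bipartite graph of superlogarithmic expected degree whp has a perfect matching [16], so the tiling extends to the next part.

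By Lemma 1, $\sigma^g$ therefore fails to be strictly optimal with probability at least $199/200-o(1)$ along these sizes. This contradicts the assumption that $f$ leaves random graphs whole. So $\eta>1/(3s)$, and the theorem holds with exponent $\min\{1/10,1/(3s)\}$. ∎

**Remark.** It is suggested in [1] that the function could depend on the total number $N$ of nodes. Suppose then that Property 3 is required only between graphs with the same $N$. Pad each unweighted graph to $N$ nodes with isolated singletons. By a diagonal argument, the resulting ordering of its partitions is eventually constant along a subsequence of $N$ that is common to all graphs. The limiting orderings satisfy 0-locality and Properties 5 and 6, and the proof above uses only orderings. The same failures therefore occur for suitably padded benchmarks.

## 4. New value functions

Both functions in this section are sums of contributions of individual communities. For a matrix $S$ and node sets $X,Y$, we write $S(X,Y)=\sum_{i\in X,j\in Y}S_{ij}$. For a vector $y$, we write $y(X)=\sum_{i\in X}y_i$. The adjacency matrix of an unweighted graph is denoted by $A$.

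We use the following consequence of [17, Corollary 3.12 and Remark 3.13]. Let $Y$ be a symmetric $N\times N$ matrix whose entries are uniformly bounded and independent up to symmetry. Suppose the variances in each row sum to $O(d)$, where $d\ge c\ln N$ for a fixed $c>0$. Then
$$\|Y-\mathbb EY\|=O(\sqrt d)\quad\text{whp}.\tag{5}$$

### 4.1 Trimmed internal strengths

Fix $\beta\in(0,1)$ and an integer $L\ge2/(1-\beta)$. Let $T(c)$ be the total weight of the edges inside $c$ after the $L|c|$ heaviest have been discarded, with $T(c)=0$ if none remain. Let $M(c)$ be the maximum weight of a spanning forest of $G[c]$. Define
$$f_D(G,\sigma)=\sum_{c\in\sigma}\left[\frac{2T(c)}{|c|^\beta}+\Big(1+\frac1{|c|}\Big)M(c)\right].$$
The first term is a trimmed version of $f_A$. Trimming removes the reward for small dense sets that arise by chance. The second term restores richness.

**Theorem 2.** *The function $f_D$ satisfies Properties 1, 2, 5 and 6, is 0-local, and is rich for the partitions with at most one singleton. It leaves random graphs whole, and it resolves every pair with $k\ge2$ and*
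$$\rho>\frac{k-1}{k^\beta-1}.\tag{6}$$
*For every $\eta>0$, one can choose $\beta$ so that (6) holds whenever $k\ge2$ and $\rho\ge k^\eta$.*

*Proof.* Each contribution is a continuous, nondecreasing, label-independent function of the weights inside the community, and it is homogeneous of degree one. This gives Properties 1, 2, 5 and 6 and 0-locality.

For richness, take disjoint unit-weight cliques on the target communities. Consider a set $c$ whose nonempty intersections with the cliques have sizes $x_a$. Its contribution is
$$\frac{\big(\sum_ax_a(x_a-1-2L)\big)_+}{|c|^\beta}+\Big(1+\frac1{|c|}\Big)\sum_a(x_a-1)\ \le\ \sum_ah(x_a),$$
where $h(x)=x^{1-\beta}(x-1-2L)_++x-1/x$. The inequality is strict if $2\le x_a<|c|$ for some $a$. Moreover, $h(x)/x$ is strictly increasing. A partition as good as the target can therefore split no clique and can merge only singletons. If there is at most one singleton, it equals the target.

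Recovery is proved in Appendix A. For the last assertion, concavity gives $1-k^{-\beta}\ge\beta(1-1/k)$. Hence, for $k\ge2$,
$$\frac{k-1}{k^\beta-1}\le\frac{k^{1-\beta}}\beta\le k^{1-\beta+\log_2(1/\beta)},$$
and the exponent tends to 0 as $\beta\to1$. ∎

### 4.2 A concave penalty on external strength

Modularity density [18] averages, over each community, the internal strength of its nodes minus their external strength. We keep the internal strength $s_i^{int}=\sum_{j\in c}W_{ij}$ and replace the external strength by a much smaller quantity. Let
$$\psi(x)=x\quad(0\le x\le1),\qquad\psi(x)=\sqrt x\,(1+\ln x)^{1/4}\quad(x\ge1).$$
This function is increasing and concave, and $\psi'(x)\ge\psi(x)/(2x)$ for $x>1$.

For $i\in c$, let $w_{i,1}\ge w_{i,2}\ge\dots$ be the weights from $i$ to nodes outside $c$. Put
$$t_i^{ext}=\sum_{j\ge1}\big(\psi(j)-\psi(j-1)\big)w_{i,j},$$
omitting the term $j=1$ when $c=\{i\}$. Define
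$$f_E(G,\sigma)=\sum_{c\in\sigma}\frac1{|c|}\sum_{i\in c}\big(s_i^{int}-t_i^{ext}\big).$$

In an unweighted graph, a node with $e$ external edges pays $\psi(e)$ unless it is a singleton. At degree $d$, the penalty has order at most $\psi(d)$. This scale exceeds the gain of order $\sqrt d$ obtained by fitting noise, and is smaller than the signal $\sqrt{d\ln N}$ at the recovery threshold.

**Theorem 3.** *The function $f_E$ satisfies Properties 1, 2, 5 and 6, is 1-local, and is rich for all partitions except the all-singletons partition.*

By [1, Theorem 1], full richness is impossible under Properties 1, 2 and 5, so this richness set is maximal.

*Proof.* Each contribution is continuous, label independent and homogeneous of degree one. It depends only on the edges incident to the community. It is nondecreasing in the internal weights and nonincreasing in the external ones. Only richness remains.

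Place unit-weight cliques on the non-singleton target communities, of sizes $n_a$. Attach each remaining node to one fixed clique node by an edge of weight $\varepsilon$.

First take $\varepsilon=0$. If $x_{a,c}$ is the size of the intersection of clique $a$ with $c$, then
$$f_E(G,\sigma)\le\sum_{a,c}\frac{x_{a,c}(x_{a,c}-1)}{|c|}\le\sum_{a,c}(x_{a,c}-1)_+\le\sum_a(n_a-1).$$
Equality holds throughout exactly when each clique is a community. By continuity, every optimal partition still has this form for small $\varepsilon>0$.

The cliques contribute equally in all such partitions. A community of two or more attached nodes contributes $-\varepsilon$, while an attached node alone contributes 0. The target is thus strictly optimal. ∎

### 4.3 Recovering planted partitions

**Theorem 4.** *Consider stochastic block models with $N\to\infty$ and any number of blocks. Suppose all expected degrees lie in $[d/\Lambda,d]$, where $\Lambda$ is fixed and $d/\ln N\to\infty$. If there is more than one block, suppose also that*
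$$\min_{a\ne b}\ \frac{\min(n_a,n_b)\,(P_{aa}+P_{bb}-2P_{ab})}{\sqrt{d\ln N}}\longrightarrow\infty .\tag{7}$$
*Then the planted partition is whp strictly optimal for $f_E$. In particular, $f_E$ is statistically consistent.*

This allows blocks of polylogarithmic size alongside blocks of linear size. It also allows the fraction of internal edges to tend to zero.

**Theorem 5.** *Fix $k\ge1$ and $\varepsilon\in(0,1)$. Let $0\le q<p\le1-\varepsilon$ depend on $n$, with $q=0$ if $k=1$. Put*
$$I=-2\ln\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big).$$
*If $nI\ge(1+\varepsilon)\ln n$, then the planted partition of $\mathcal G(k,n,p,q)$ is whp strictly optimal for $f_E$.*

The divergence $I$ is the one that governs the minimax error in [19]. For $k\ge2$, $p=a\ln N/N$ and $q=b\ln N/N$, the theorem covers all $\sqrt a-\sqrt b>\sqrt k$. No method achieves exact recovery when $0<\sqrt a-\sqrt b<\sqrt k$, even if it knows $k$, $a$ and $b$ [11–13]. For $k=1$, the theorem reaches the connectivity threshold.

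Both proofs bound $f_E$ by a normalized quadratic objective and then certify the optimum. The certificate is adapted from duality for the Peng–Wei relaxation [20], as used in [10]. The rank-one correction in Appendix B follows [9, 21].

Consider an unweighted graph with blocks $B_a$ of sizes $n_a\ge2$ and degrees $d_i\le D$, where $D\ge1$. Write $A=A^{in}+A^{out}$ for the edges inside and between blocks. Let $e_i$ be the degree of $i$ in $A^{out}$, and set
$$\lambda=\frac{\psi(D)}{2D},\qquad\gamma_i=\frac{\psi(e_i)}{e_i}\le1,$$
with $\gamma_i=1$ if $e_i=0$. Let $K$ be a symmetric matrix that vanishes inside blocks and satisfies $K_{ij}\ge\frac12(\gamma_i+\gamma_j)A^{out}_{ij}$. Define
$$S=(1+\lambda)A^{in}+A^{out}+K-\operatorname{diag}\big(\psi(e_i)+\lambda(d_i-e_i)\big).$$
The slope of $\psi$ on $[0,D]$ is at least $\lambda$. Hence, for $i\in B_a$,
$$S_{ii}\le-\lambda d_i,\qquad S(i,B_a)=A(i,B_a)-\psi(e_i).\tag{8}$$

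Put $s_b(i)=S(i,B_b)/n_b$ and $s_{ab}=S(B_a,B_b)/(n_an_b)$. For $i\in B_a$ and $j\in B_b$, let
$$Q_{ij}=s_a(i)-s_b(i)+s_b(j)-s_a(j)-\tfrac12(s_{aa}+s_{bb})+s_{ab}.$$
This vanishes when $a=b$. Call a vector *centered* if it sums to zero on every block.

**Lemma 3.** *Let $R$ be a symmetric matrix that vanishes inside blocks and has centered rows. Suppose that*

*(i) $Q_{ij}+R_{ij}>0$ whenever $i$ and $j$ lie in different blocks;*

*(ii) $u^T(S+R)u\le-3\|u\|^2$ for every centered $u$.*

*Then the partition into blocks is strictly optimal for $f_E$.*

*Proof.* Let $\varphi(c)$ be the contribution of a nonempty set $c$ to $f_E$. For $i\in c$, let $w_i$ count its neighbors in $c$ from other blocks, and let $z_i$ count its neighbors outside $c$ in its own block. Then $i$ has $e_i-w_i+z_i$ neighbors outside $c$, and concavity gives
$$\psi(e_i-w_i+z_i)\ge\psi(e_i-w_i)+\lambda z_i\ge\psi(e_i)-\gamma_iw_i+\lambda z_i .$$
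We have $\sum_{i\in c}\gamma_iw_i\le K(c,c)$ and $\sum_{i\in c}z_i=\sum_{i\in c}(d_i-e_i)-A^{in}(c,c)$. Therefore
$$|c|\varphi(c)\le S(c,c)+\mathbf 1_{\{|c|=1\}},\tag{9}$$
with equality when $c$ is a block.

Set $y_i=2s_a(i)-s_{aa}$ for $i\in B_a$. Let $u$ be the orthogonal projection of the indicator of $c$ onto the centered vectors. Expanding the projection gives
$$u^TSu=\sum_{a,b}\ \sum_{i\in c\cap B_a}\ \sum_{j\in c\cap B_b}\big(S_{ij}-s_b(i)-s_a(j)+s_{ab}\big).$$
Since $R(c,c)=u^TRu$, it follows that
$$|c|\,y(c)-S(c,c)=(Q+R)(c,c)-u^T(S+R)u .$$

The right side is zero if $c$ is a block. Otherwise it is positive, because either $c$ meets two blocks or $u\ne0$. For a singleton it is at least $3(1-1/n_a)>1$.

By (9), $\varphi(c)\le y(c)$, with equality exactly for blocks. Summing over the communities of any partition proves the lemma. ∎

*Proof of Theorem 4.* The hypotheses force all $n_a\to\infty$. Let $\zeta=C\sqrt{d\ln N}$, with $C$ a large constant. By Bernstein's inequality, whp all the quantities $A(i,B_b)$, $e_i$ and $d_i$ are within $\zeta$ of their means. We can then take $D=2d$, and $d_i\ge d/(2\Lambda)$ for all $i$. Note that $\psi(D)=O(\zeta)$.

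Let $\bar e_a=\sum_{b\ne a}n_bP_{ab}$. Set $\bar\gamma_a=\psi(\bar e_a/2)/(\bar e_a/2)$ if $\bar e_a\ge2\zeta$, and $\bar\gamma_a=1$ otherwise. Since $\psi(x)/x$ is nonincreasing, $\gamma_i\le\bar\gamma_a$ on $B_a$. In both cases $\bar\gamma_a\bar e_a=O(\zeta)$, so $\bar\gamma_aP_{ab}=O(\zeta/n_b)$ for $b\ne a$.

Take $R=0$ and $K_{ij}=\frac12(\bar\gamma_a+\bar\gamma_b)A^{out}_{ij}$ for $i\in B_a$, $j\in B_b$. Uniformly in $i\in B_a$ and in $b$, including $b=a$ by (8),
$$s_b(i)=P_{ab}+O\big(\zeta/\min(n_a,n_b)\big).$$
The same estimate holds for $s_{ab}$. Hence, for $a\ne b$,
$$Q_{ij}=\tfrac12(P_{aa}+P_{bb})-P_{ab}+O\big(\zeta/\min(n_a,n_b)\big),$$
which is positive by (7). This is condition (i).

The off-diagonal entries of $S$ are independent up to symmetry and bounded by 2. Their means are constant on each pair of blocks, and a block-constant matrix annihilates centered vectors. By (5) and (8), whp every centered $u$ satisfies
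$$u^TSu\le\Big(O(\sqrt d)-\frac{\psi(2d)}{8\Lambda}\Big)\|u\|^2 .$$
Since $\psi(2d)/\sqrt d\to\infty$, condition (ii) holds.

Finally, in $\mathcal G(k,n,p,p/\rho)$ with fixed $k\ge2$ and $\rho>1$, the numerator of (7) has order $d$. Together with the one-block case, this gives Property 7. ∎

Theorem 5 needs a nonzero $R$ and is proved in Appendix B.

## 5. Conclusion

Under label invariance and relative consistent improvement, statistical consistency separates the two forms of locality. A 0-local function that leaves random graphs whole always has a positive resolution exponent. This exponent can be made arbitrarily small, but no choice of normalization or formula removes it. With 1-locality, a single function satisfies the relaxed axioms of [1] and recovers a fixed number of equal planted blocks down to the information-theoretic threshold.

Several questions remain. Our recovery results are asymptotic and concern unweighted graphs, and we do not study the worst-case cost of maximizing $f_E$. The function is not degree corrected: by Theorem 4, it can separate two groups that differ only in their expected degrees. We also do not know whether a function satisfying the axioms can attain the sharp threshold for blocks of unequal sizes.

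## Appendix A. Recovery by $f_D$ in Theorem 2

Consider $\mathcal G(k,n,p,p/\rho)$ with $d=np$ and $d/\ln n\to\infty$. Assume (6) if $k\ge2$. Whp, every block is connected, $\|A-\mathbb EA\|=O(\sqrt d)$, and $A(i,B_b)=nP_{ab}+o(d)$ uniformly for $i\in B_a$. Define
$$F(c)=\frac{(A(c,c)-2L|c|)_+}{|c|^\beta},\qquad\bar y=dn^{-\beta},$$
and put $y_i=F(B_a)/n=(1+o(1))\bar y$ for $i\in B_a$.

We show that, for some constant $\kappa>0$, whp
$$F(c)\le y(c)-\kappa\bar y\quad\text{for every nonempty $c$ that is not a block}.\tag{10}$$
This suffices. Any other partition then loses at least $\kappa\bar y$ to the planted one in the first term of $f_D$. The second term is at most $N$ for every partition and equals $N-k/n$ for the planted one, and $k/n=o(\bar y)$.

*Small sets.* Let $|c|=x=tn$ with $t\le t_0$, a small constant. If $F(c)>\bar yx/2$, then $c$ contains more than $m=Lx+dt^\beta x/4$ edges. The expected number is $\mu\le dtx/2$. By Chernoff's bound, this event has probability at most
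$$(e\mu/m)^m\le(2et^{1-\beta})^{Lx}\le\big((2e)^Lt^2\big)^x.$$
There are at most $(ek/t)^x$ sets of size $x$. With $C=ek(2e)^L$, the total probability is at most $\sum_{1\le x\le t_0n}(Cx/n)^x$. This tends to zero if $Ct_0\le1/2$. So (10) holds for small sets.

*Sets close to a block.* Let $c=(B\setminus X)\cup Y$, where $B$ is a block, $X\subseteq B$ and $Y\cap B=\emptyset$. Suppose $1\le r=|X|+|Y|\le t_1n$, with $t_1$ a small constant. For $Z=X$ or $Z=Y$,
$$A(Z,Z)\le p|Z|^2+O(\sqrt d)|Z|\le(t_1+o(1))d|Z|.$$
Consequently,
$$A(c,c)\le A(B,B)-2d|X|+\frac{2d}\rho|Y|+(t_1+o(1))dr .$$
Expanding $|c|^{-\beta}$ around $n^{-\beta}$ gives
$$y(c)-F(c)\ge\bar y\Big[(1-\beta)|X|+\Big(1+\beta-\frac2\rho\Big)|Y|-\big(O(t_1)+o(1)\big)r\Big].$$
If $k=1$, then $Y$ is empty. Otherwise (6) and $k^\beta-1\le\beta(k-1)$ give $\rho>1/\beta$, so $1+\beta-2/\rho>1-\beta$. In both cases (10) holds for small enough $t_1$.

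*All other sets.* Put $x_a=|c\cap B_a|/n$, $\xi=\sum_ax_a$, and
$$\Phi(x)=\Big(1-\frac1\rho\Big)\sum_ax_a^2+\frac{\xi^2}\rho .$$
Here $\xi\ge t_0$, and $x\in[0,1]^k$ is at $\ell_1$-distance at least $t_1$ from every standard basis vector. The spectral bound gives
$$y(c)-F(c)\ge n\bar y\big(\xi-\Phi(x)\xi^{-\beta}-o(1)\big).$$
By compactness, it remains to check that $\Phi(x)<\xi^{1+\beta}$ on this region.

If $\xi<1$, then $\Phi\le\xi^2<\xi^{1+\beta}$. If $\xi=1$, then $\Phi<1$ because $x$ is not a basis vector. If $1<\xi\le k$, then $\Phi\le\xi(1+(\xi-1)/\rho)$. The concave function $\xi^\beta-1-(\xi-1)/\rho$ vanishes at 1 and is positive at $k$ by (6), so it is positive on $(1,k]$. This proves (10). ∎

## Appendix B. Proof of Theorem 5

Put $d=np$ and $\Delta=p-q$. Since $p\le1-\varepsilon$, we have, up to constants depending on $\varepsilon$,
$$I\asymp(\sqrt p-\sqrt q)^2+(\sqrt{1-q}-\sqrt{1-p})^2\asymp\Delta^2/p .$$
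Thus $d\ge c\ln n$ and $n\Delta\ge c\sqrt{d\ln n}$ for some $c>0$. Whp all degrees are at most $D=Cd$, with $C$ a large constant. Moreover,
$$\sqrt d=o(\psi(D)),\qquad\psi(D)=o(n\Delta).\tag{11}$$

We first show that the following statements hold whp for some constant $\delta>0$.

**(a)** For $i\in B_a$ and $b\ne a$, we have $A(i,B_a)-A(i,B_b)\ge\delta n\Delta$.

**(b)** Every degree is at least $\delta d$.

**(c)** The matrix $K$ of Section 4.3 can be taken of the form $\gamma A^{out}+K'$, where $\gamma\in[0,1]$ is deterministic, $\|K'\|=O(\sqrt d)$, and all row sums of $K$ are $o(n\Delta)$.

By passing to subsequences, we may assume that $q/p$ either tends to zero or is bounded away from zero.

*Case $q/p\to0$.* Here $I=-\ln(1-p)+o(p)\ge(1-o(1))p$. For $i\in B_a$ and $t>0$,
$$\Pr\big(A(i,B_a)\le2\delta d\big)\le e^{2t\delta d}(1-p+pe^{-t})^{n-1}\le\varepsilon^{-1}\exp\Big(-nI+\big(2t\delta+e^{-t}/\varepsilon+o(1)\big)d\Big).$$
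Choosing $t$ large and then $\delta$ small makes this $o(1/n)$. For every fixed $\alpha>0$, we also have
$$\Pr(e_i\ge\alpha d)\le\Big(\frac{ekq}{\alpha p}\Big)^{\alpha d}=o(1/n).$$
Hence $\max_ie_i=o(d)$ whp. Statements (a)–(c) follow with $K=A^{out}$.

*Case $q/p$ bounded below.* Choose $t$ with $e^{2t}=p(1-q)/(q(1-p))$. Then $t=O(\Delta/p)$, so $t\Delta=O(I)$. Also,
$$(1-p+pe^{-t})(1-q+qe^t)=e^{-I}.$$
The probability that (a) fails for a given $i$ and $b$ is thus at most $\varepsilon^{-1}\exp(t\delta n\Delta-nI)$. This is $o(1/n)$ for small $\delta$, which proves (a).

If $d\ge20\ln n$, Chernoff's bound gives (b). Otherwise $n\Delta$ has order $d$, and (b) follows from (a) after decreasing $\delta$.

For (c), let $\bar e=(k-1)nq\asymp d$ and $U=\{i:e_i<\bar e/4\}$. We claim that, for a large constant $r$, whp no node has $r$ neighbors in $U$ outside its own block.

Fix a node $j$ and a set $X$ of $r$ nodes outside its block. All $r$ edges from $j$ to $X$ are present with probability $q^r$. Independently, the number of between-block edges joining $X$ to $V\setminus(X\cup\{j\})$ is binomial with mean at least $r\bar e/2$. If $X\subseteq U$, this number is below $r\bar e/4$, which has probability at most $e^{-r\bar e/16}$. The union bound is therefore at most
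$$N\big(Nq\,e^{-\bar e/16}\big)^r\le N\big(2\bar e\,e^{-\bar e/16}\big)^r.$$
Since $\bar e$ is at least a constant multiple of $\ln n$, this tends to zero for large $r$.

Set $\gamma=\psi(\bar e/4)/(\bar e/4)=O(\psi(D)/d)$, and let $H_{ij}=\gamma_iA^{out}_{ij}\mathbf 1_{\{i\in U\}}$. Since $\gamma_i\le\gamma$ outside $U$, we may take $K'=(H+H^T)/2$. The row sums of $H$ are at most $\psi(D)$ and its column sums are at most $r$. Hence $\|K'\|\le\sqrt{r\psi(D)}=O(\sqrt d)$, and the row sums of $K$ are $O(\psi(D))=o(n\Delta)$. This proves (c).

*The certificate.* By (5), (8) and (c), the vector $(s_b(i))_{i\in B_a}$ is within Euclidean distance $O(\psi(D)/\sqrt n)$ of a constant vector, for all $a,b$. Likewise, $s_{aa}=p+O(\psi(D)/n)$.

For $i\in B_a$ and $b\ne a$, set
$$m_b(i)=s_a(i)-s_b(i)-\tfrac12(s_{aa}-s_{bb}).$$
By (a), (c) and (11), $m_b(i)\ge\delta\Delta/2$. Its average over $B_a$ is
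$$g_{ab}=\tfrac12(s_{aa}+s_{bb})-s_{ab}=g_{ba}\ge\delta\Delta/2 .$$
For $j\in B_b$, we have $Q_{ij}=m_b(i)+m_a(j)-g_{ab}$. Define $R$ to be zero inside blocks, and between blocks put
$$R_{ij}=\frac{(m_b(i)-g_{ab})(m_a(j)-g_{ab})}{g_{ab}} .$$
Then $R$ is symmetric with centered rows, and
$$Q_{ij}+R_{ij}=\frac{m_b(i)\,m_a(j)}{g_{ab}}>0 .$$
This is condition (i) of Lemma 3.

Each block of $R$ is an outer product of two vectors of norm $O(\psi(D)/\sqrt n)$, divided by $g_{ab}$. Since $k$ is fixed, (11) gives
$$\|R\|=O\Big(\frac{\psi(D)^2}{n\Delta}\Big)=o(\psi(D)).$$
By (5), (8), (b) and (c), every centered $u$ satisfies
$$u^T(S+R)u\le\Big(O(\sqrt d)+o(\psi(D))-\frac\delta{2C}\psi(D)\Big)\|u\|^2\le-3\|u\|^2$$
for large $n$. This is condition (ii), and Lemma 3 completes the proof. ∎
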